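# One Entry or One User? Regret Bounds for Differentially Private Bandits with Side Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou's lower bounds for private bandits protect one entry of the reward table, although each user owns a whole column. We ask what protecting the rest of the column costs when a pull also reveals other arms' rewards, according to a known directed graph with self-loops. Users are i.i.d., rewards lie in $[0,1]$, and $1/T\le\varepsilon\le1$. All bounds hold up to powers of $\log(KT)$, and lower bounds assume $\delta\le\varepsilon/T$.

In the worst case, it costs nothing. We determine the minimax regret for every graph and horizon under $(\varepsilon,\delta)$-DP and zCDP, and it is the same for entries and for users.

On individual instances, the cost is controlled by the number $\lambda$ of leaves of the largest induced star. Entry-private policies attain an explicit covering benchmark, which is locally optimal on independent Bernoulli instances with means in $[1/4,1/2]$. User-private policies attain it within a factor $\lambda^{1/2}$ under pure DP, and within $\lambda^{1/3}$ under zCDP or with inverse-polynomial $\delta$. Both exponents are tight on stars in a high-privacy range of parameters. The pure-DP example uses rewards that are dependent across arms.

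## Contents

1. Preliminaries
2. Warm Up: Star Case
3. General Case

## 1 Preliminaries

We take the private multi-armed bandit (MAB) model of [Zho] and add side observations in the sense of [MS11]. A known directed graph $G$ on $K$ arms specifies the set $\Gamma(a)\ni a$ revealed by pulling $a$. A set $D$ *dominates* $S$ if $S\subseteq\Gamma(D):=\bigcup_{a\in D}\Gamma(a)$.

> **Algorithm 1** MAB Protocol with Side Observations
>
> **Input:** a policy $\pi$ and a table $X=[x_1,\dots,x_T]\in[0,1]^{K\times T}$, with one column per user.
>
> For $t=1,\dots,T$:
> 1. The policy chooses $a_t$ from its past observations and its own coins.
> 2. It observes $x_{t,b}$ for every $b\in\Gamma(a_t)$.

Let $\mathbb P_{\pi(X)}$ be the law of $\mathbf a=(a_1,\dots,a_T)$. Two tables are *entry neighbors* if they differ in one entry, as in [Zho]. They are *user neighbors* if they differ in one column. Each definition below therefore has an entry-level version and a stronger user-level version.

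**Definition 1.1** ($(\varepsilon,\delta)$-DP)**.** A policy is $(\varepsilon,\delta)$-DP if $\mathbb P_{\pi(X)}[E]\le e^\varepsilon\,\mathbb P_{\pi(X')}[E]+\delta$ for all neighbors $X,X'$ and events $E$. It is *pure* DP if $\delta=0$.

**Definition 1.2** ($\rho$-zCDP)**.** A policy is $\rho$-zCDP if the Rényi divergences satisfy $\mathrm D_\beta(\mathbb P_{\pi(X)}\|\mathbb P_{\pi(X')})\le\rho\beta$ for all neighbors and all $\beta>1$.

Without side observations, the probability of an action sequence involves only one entry per column. The two levels then coincide under pure DP (cf. [NR18]). With side observations, passing from entries to users by group privacy can inflate $\varepsilon$ by a factor $K$. Our question is how much regret actually separates the two levels.

Throughout, $K,T\ge2$ and $1/T\le\varepsilon\le1$, and for zCDP we set $\varepsilon=\sqrt\rho$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide absolute constants and powers of $\log(KT)$. We use two standard facts.

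**Lemma 1.3** ([BS16; DR14])**.** *Pure $\varepsilon$-DP implies $\varepsilon^2/2$-zCDP, and $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP. Under adaptive composition, pure-DP parameters add, and so do zCDP parameters.*

In particular,

$$\varepsilon^2\text{-zCDP}\quad\Longrightarrow\quad(5\varepsilon\sqrt{\log T},\,T^{-2})\text{-DP}.\tag{1}$$

**Lemma 1.4** (AboveThreshold [DR14, Theorem 3.23])**.** *Draw $\zeta\sim\mathrm{Lap}(2/\varepsilon)$. For adaptively chosen queries $f_i$ of sensitivity one, answer yes if $f_i+\mathrm{Lap}(4/\varepsilon)\ge\zeta$ and no otherwise. Stop at the first yes. This mechanism is $(\varepsilon,0)$-DP.*

**Graph parameters.** A set is *independent* if none of its members reveals another. We use three parameters:

- $\alpha$ is the largest size of an independent set.
- $\lambda$ is the largest size of an independent set inside a single $\Gamma(a)$. When $\lambda\ge2$, it is the number of leaves of the largest induced star.
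- For an integer $d\ge0$, $s(d)$ is the least $s\ge0$ such that every set of arms is dominated by at most $s$ of its own members together with at most $d$ arbitrary arms.

The next fact is well known in the feedback-graph literature (cf. [ACDK15]).

**Lemma 1.5.** *A set with independence number at most $\beta$ is dominated by at most $\lceil2\beta\log K\rceil$ of its own members. Hence $\alpha\le s(0)\le\lceil2\alpha\log K\rceil$.*

*Proof.* By Turán's theorem, any $m$ of its arms induce an underlying undirected graph of average degree at least $m/\beta-1$. So one of them reveals at least $m/(2\beta)$ of them. Choose such arms greedily. □

**Minimax regret.** An instance $\nu$ is a distribution on $[0,1]^K$, from which the columns are drawn independently. Write $\mu_a$ for the means, $\mu^*=\max_a\mu_a$ and $\Delta_a=\mu^*-\mu_a$. Let $N_a$ count the pulls of $a$, and let $M_b$ count the rounds that reveal $b$. For the class $\Pi_{\mathcal C}$ of policies satisfying a privacy constraint $\mathcal C$, put

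$$\mathcal R_{\nu,\pi}(T)=\sum_a\Delta_a\mathbb E[N_a],\qquad \mathcal R^{\mathrm{minimax}}_{\mathcal C}(T)=\inf_{\pi\in\Pi_{\mathcal C}}\sup_\nu\mathcal R_{\nu,\pi}(T).$$

**Instance benchmark.** For $0<u\le1$, let $I_u=\{a:\Delta_a\le u\}$ and

$$n(u)=\frac1{u^2}+\frac1{\varepsilon u},\qquad W_\nu(u)=\min_{D\text{ dominates }I_u}\ \sum_{a\in D}(\Delta_a+u).$$

Here $n(u)$ is the number of observations needed to resolve one mean privately to accuracy $u$. The quantity $W_\nu(u)$ is the cost of observing all $u$-optimal arms once. The benchmark is

$$B(\nu)=\sup_{0<u\le1,\ |I_u|\ge2}\min\{Tu,\ n(u)W_\nu(u)\}.$$

It is a private analogue of the finite-time covering quantities in [WGS15; MMZ22].

## 2 Warm Up: Star Case

We begin with a graph on which the two levels separate. In a *star* with $\lambda$ leaves, the center $0$ reveals every arm and no leaf reveals another leaf.

Suppose the center is a bad arm and only $k\ll\lambda$ leaves are competitive. An entry-private policy finds all $k$ leaves from the same pulls of the center. A user-private policy must share each user's budget among $k$ discoveries.

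We draw on fingerprinting [BUV14], especially its use for top-$k$ selection [SU17], and on packing [HT10]. The extra difficulty in a bandit is that the policy can also examine leaves directly and adaptively. We control this with the truncation idea of [Zho]. That argument applies group privacy to reward tapes, whereas privacy is defined on tables. We therefore prove a table version, changing one user at a time and differentiating functions of pull counts as in [Luu26].

**Theorem 2.1.** *Let $G$ be a star with $\lambda\ge\lambda_0$ leaves, where $\lambda_0$ is an absolute constant. Suppose $\lambda^2/\varepsilon\le T\le\sqrt\lambda/\varepsilon^2$, and let $\pi$ be private at the user level.*

1. *If $\pi$ is $(\varepsilon,\delta)$-DP with $\delta\le\varepsilon/T$, some instance with independent Bernoulli rewards has $\mathcal R_{\nu,\pi}(T)=\Omega(\lambda/\varepsilon)$ and $B(\nu)=O(\lambda^{2/3}/\varepsilon)$.*
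2. *If $\pi$ is $(\varepsilon,0)$-DP, some instance with dependent Bernoulli rewards has $\mathcal R_{\nu,\pi}(T)=\Omega(\lambda/\varepsilon)$ and $B(\nu)=O(\lambda^{1/2}/\varepsilon)$.*
3. *If $\pi$ is $\varepsilon^2$-zCDP, part 1 holds with the regret bound divided by $\sqrt{\log T}$.*

We need three lemmas, all valid on any graph. For an instance with independent Bernoulli rewards and an arm with $\mu_b\in[1/4,3/4]$, put

$$z_{t,b}=\frac{x_{t,b}-\mu_b}{\mu_b(1-\mu_b)}.$$

These scores are centered, bounded by $4$ in absolute value, and have variance at most $16/3$. Every function $h$ of the actions satisfies

$$\partial_{\mu_b}\mathbb E[h]=\sum_t\mathbb E[h\,z_{t,b}].\tag{2}$$

**Lemma 2.2.** *In such an instance, let $H$ be a set of arms with means in $[1/4,3/4]$. Let $\pi$ be $(\varepsilon,\delta)$-DP at the user level, or at the entry level if $|H|=1$. For any event $O$ and functions $h_b\in[0,1]$ of the actions,*

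$$\Big|\mathbb E\Big[\mathbb 1_O\sum_{b\in H}h_bz_{t,b}\Big]\Big|\le4\varepsilon\sqrt{|H|}\,\mathbb P[O]+8\delta|H|.$$

*Proof.* Obtain $X'$ by redrawing $(x_{t,b})_{b\in H}$, and let $\mathbf a'\sim\mathbb P_{\pi(X')}$. Let $\phi$ be the quantity inside the expectation, with scores always computed from $X$. For fixed $X,X'$, apply privacy to the positive and negative parts of $\phi$. Averaging gives

$$|\mathbb E\phi(\mathbf a)-\mathbb E\phi(\mathbf a')|\le(e^\varepsilon-1)\mathbb E|\phi(\mathbf a')|+8\delta|H|.$$

The sequence $\mathbf a'$ has the same law as $\mathbf a$ and is independent of these scores. So $\mathbb E\phi(\mathbf a')=0$ and $\mathbb E|\phi(\mathbf a')|\le\mathbb P[O]\sqrt{16|H|/3}$. Finally, $(e^\varepsilon-1)\sqrt{16/3}\le4\varepsilon$ for $\varepsilon\le1$. □

**Lemma 2.3** (Truncation)**.** *In such an instance, let $\mu_b\in[1/4,3/4]$. Let $\pi$ be entry-level $(\varepsilon,\delta)$-DP with $\delta\le\varepsilon/T$, where any $\varepsilon>0$ is allowed. For every $m\ge0$,*

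$$|\partial_{\mu_b}\mathbb P[M_b>m]|\le12\min\{\sqrt m,\varepsilon m\}.$$

*The bound with $m=T$ holds for every event determined by the actions.*

*Proof.* Let $h$ be the indicator of the event. Let $O_t$ be the event that round $t$ is among the first $\lfloor m\rfloor$ rounds revealing $b$. It is determined before $x_{t,b}$ is seen. Outside $O_t$, either $x_{t,b}$ is never seen, or $a_1,\dots,a_t$ already force $h=1$. By (2), the derivative therefore equals $\mathbb E[h\sum_t\mathbb 1_{O_t}z_{t,b}]$.

This vanishes if $m<1$, so let $m\ge1$. The sum is a martingale with second moment at most $16m/3$, which gives the first bound. For $\varepsilon>1$, the first bound implies the second. For $\varepsilon\le1$, Lemma 2.2 gives $4\varepsilon m+8T\delta\le12\varepsilon m$. □

The third lemma is in the spirit of [KV18].

**Lemma 2.4.** *Let $\pi$ be user-level $(\varepsilon,0)$-DP, and let the columns of $X$ be independent. Changing the law of one column by at most $v$ in total variation changes each $\mathbb E_X\mathbb P_{\pi(X)}[\mathbf a]$ by a factor at most $e^{2\varepsilon v}$.*

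*Proof.* Average over the other columns to get a function $f$ of this column, with $\sup f\le e^\varepsilon\inf f$. Its mean changes by at most $v(e^\varepsilon-1)\inf f$. □

*Proof of Theorem 2.1.* Take $k=\lceil\lambda^{2/3}\rceil$ for part 1 and $k=\lceil\lambda^{1/2}\rceil$ for part 2. Put

$$v=\frac1{4k},\qquad w=\frac1{200\lambda},\qquad m=\frac k{100\varepsilon},\qquad R=\frac{c\lambda}\varepsilon,\qquad c=10^{-5}.$$

Consider the family of Bernoulli instances with the following means:

- The center has mean $0$, and one fixed *anchor* leaf has mean $1/2$.
- A set $H$ of $k$ other leaves has means in $[1/2-v,1/2+w]$.
- All remaining leaves have mean $1/2-v$.

For part 1 the entries are independent. For part 2, user $t$ draws one uniform $\xi_t\in[0,1]$ and has $x_{t,b}=\mathbb 1(\xi_t\le\mu_b)$.

We first bound the benchmark on this family. The hypotheses imply $k\le1/\varepsilon$ and $T\le k/\varepsilon^2$. For $u\ge v$, the center gives $W_\nu(u)\le2$, and $n(u)\le20k/\varepsilon$. For $u<v$, we have $|I_u|\le k+1$, so $W_\nu(u)\le4ku$ and

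$$\min\{Tu,n(u)W_\nu(u)\}\le2\sqrt{kT}+4k/\varepsilon\le6k/\varepsilon.$$

Thus $B(\nu)\le40k/\varepsilon$ throughout the family.

Suppose for contradiction that the regret is at most $R$ throughout the family. Then $\mathbb E[N_0]\le2R$. The rest of the argument does not use the upper bound on $T$. Call a leaf $b$ *heavy* if $N_b>m$.

**Claim 2.5.** *Take an instance of the family with $\mu^*=1/2$. The expected number of heavy leaves of mean $1/2-v$ is at most $400c\lambda$. Each $b\in H$ of mean $1/2$ is heavy with probability at least $7/8$.*

The first statement holds because $R/(vm)=400c\lambda$. For the second, let $m'=\lambda/\varepsilon$, so that $2m\le m'\le T/2$. If $\mu_b$ is raised by $w$, the event $\{M_b\le m'\}$ has probability at most $2R/(Tw)\le400c$. Lowering $\mu_b$ again leaves this probability at most $400c+0.06$. For independent entries this follows from Lemma 2.3. For dependent entries, apply Lemma 2.4 to the at most $m'$ rounds revealing $b$ in each sequence of the event. Since $M_b=N_b+N_0$,

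$$\mathbb P[N_b\le m]\le\mathbb P[N_0>m'/2]+\mathbb P[M_b\le m']\le404c+0.06<1/8.$$

This proves the claim.

**$(\varepsilon,\delta)$-DP Case.** Choose the members of $H$ uniformly without replacement from the non-anchor leaves. Give them independent means, uniform on $[1/2-v,1/2]$.

Fix all members but one, together with their means. If the last member has mean $1/2$, it is heavy with probability at least $7/8$. If it has mean $1/2-v$, the instance does not depend on which of the $\lambda-k$ available leaves it is. It is then heavy with probability at most $400c\lambda/(\lambda-k)\le1/8$. Therefore

$$\begin{aligned}
3k^2&\overset{(a)}\le\mathbb E_{H,\mu}\sum_{b\in H}\partial_{\mu_b}\mathbb P[b\text{ is heavy}]\\
&\overset{(b)}\le k(4\varepsilon m+8T\delta)+\big(8\varepsilon\sqrt k\,R+8T\delta k\big)\\
&\overset{(c)}\le(0.04+8c)k^2+16k.
\end{aligned}$$

In (a), each derivative integrates on average to at least $3/4$ over an interval of length $v$. For (b), expand by (2). As in Lemma 2.3, only the first $\lfloor m\rfloor$ pulls of $b$ and the pulls of the center contribute. Apply Lemma 2.2 with $\{b\}$ to the former, and with $H$ and $O=\{a_t=0\}$ to the latter. Step (c) uses $\lambda\le k^{3/2}$ and $T\delta\le1$. The resulting inequality fails for large $k$.

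**Pure DP Case.** Choose $H$ uniformly and give its members mean $1/2$. Put $q=\lfloor(\lambda-1)/16\rfloor$. Let $E$ be the event that

- $N_0\le16R$;
- at least $k/2$ members of $H$ are heavy;
- at most $q$ non-anchor leaves are heavy.

For large $\lambda$ we have $k+3200c\lambda\le q$. By Claim 2.5 and Markov's inequality, the three conditions fail with probabilities at most $1/8$, $1/4$ and $1/8$.

Define a modified process $\mathbb Q$. In each pull of the center, and in the first $\lfloor m\rfloor$ pulls of each member of $H$, draw the user with all means in $H$ lowered to $1/2-v$. Because a column uses a single $\xi_t$, its law changes by only $v$ in total variation. Then

$$\frac12\le\mathbb P[E]\overset{(a)}\le e^{2\varepsilon v(16R+km)}\,\mathbb Q[E]\overset{(b)}\le e^{k/100}\,\mathbb Q[E]\overset{(c)}\le e^{k/100}\,2^k16^{-k/2}.$$

Step (a) applies Lemma 2.4 for each $H$ and each action sequence in $E$. Step (b) uses $\lambda\le k^2$.

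For (c), observations under $\mathbb Q$ depend on $H$ only through the membership of leaves that are already heavy. The memberships of successive heavy non-anchor leaves therefore follow sampling without replacement. Among $q$ such draws, the probability of at least $k/2$ members is at most $2^k(q/(\lambda-1))^{k/2}$.

The final expression is below $1/2$ for $k\ge2$, a contradiction.

**$\rho$-zCDP Case.** The hypotheses give $\varepsilon\le\lambda^{-3/2}$ and $T\le\varepsilon^{-3}$. Hence $\varepsilon'=5\varepsilon\sqrt{\log T}\le1$ for large $\lambda$, and $T\ge\lambda^2/\varepsilon'$. By (1), the regret argument for part 1 applies with $\varepsilon'$ on the same family. □

## 3 General Case

We now show that the separation disappears in minimax regret, and that the largest induced star bounds it on every instance.

Without privacy, [ACDK15] gives the large-horizon rate $\sqrt{\alpha T}$, and [KC23] gives the minimax rate at all horizons. The first and third terms of $\Phi$ below are a form of the latter rate. With privacy, ordinary bandits are treated in [SS19; AB22; Zho; Luu26], and full information in [HHM21].

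The thesis [Hu21] also studies private bandits with graph feedback, though we have not compared with its bounds in detail. We know of no earlier private minimax characterization for general graphs, and no earlier regret comparison of the two levels on such graphs.

**Theorem 3.1** (Minimax regret)**.** *Let $\mathcal C$ be $(\varepsilon,\delta)$-DP with $0\le\delta\le\varepsilon/T$, or $\varepsilon^2$-zCDP, at either level. For every graph with self-loops, $\mathcal R^{\mathrm{minimax}}_{\mathcal C}(T)=\tilde\Theta(\min\{T,\Phi\})$, where*

$$\Phi=\min_{d\ge0}\left\{\sqrt{s(d)T}+\frac{s(d)}\varepsilon+d^{1/3}T^{2/3}+\sqrt{\frac{dT}\varepsilon}\right\}.$$

In particular, $\tilde O(\sqrt{\alpha T}+\alpha/\varepsilon)$ is always achievable under user-level pure DP, and it is optimal once $T\ge\alpha^3+\alpha^2/\varepsilon$. At shorter horizons, the privacy term can be $\sqrt{dT/\varepsilon}$.

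**Theorem 3.2** (Instance-wise regret)**.** *Let $G$ be any graph with self-loops.*

*(i) For each row below, one policy satisfies the constraint and attains the bound on every instance $\nu$.*

| Constraint | Regret |
|---|---|
| Entry-level $(\varepsilon,0)$-DP | $\tilde O(B(\nu))$ |
| User-level $\varepsilon^2$-zCDP | $\tilde O(\lambda^{1/3}B(\nu))$ |
| User-level $(\varepsilon,\delta)$-DP, $0<\delta\le1/e$ | $\tilde O(\lambda^{1/3}\sqrt{\log(1/\delta)}\,B(\nu))$ |
| User-level $(\varepsilon,0)$-DP | $\tilde O(\lambda^{1/2}B(\nu))$ |

*(ii) Let $\pi$ satisfy any constraint in Theorem 3.1, and let $\nu$ have independent Bernoulli rewards with means in $[1/4,1/2]$. Raising at most one mean gives an instance $\nu'$ with $B(\nu')\le2B(\nu)$ and $\mathcal R_{\nu',\pi}(T)=\tilde\Omega(B(\nu))$.*

Theorem 2.1 applies, for example, with $\varepsilon=\lambda^{-2}$ and $T=\lambda^4$. So neither exponent can be lowered, and every graph with large $\lambda$ has an induced subgraph on which both are attained. We do not claim that these factors are necessary on every graph or for every $\varepsilon$. We also make no claim about running time.

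### 3.1 Lower Bounds

Let $\pi$ be entry-level $(\varepsilon,\delta)$-DP with $\delta\le\varepsilon/T$. This subsection is valid for every $\varepsilon>0$, so the zCDP statements follow from (1).

Take an instance $\nu$ with independent Bernoulli rewards and $\mu^*\le1/2$. Take $u\le1/4$ such that $|I_u|\ge2$ and all means in $I_u$ are at least $1/4$. For $b\in I_u$, let $\nu^b$ raise $\mu_b$ to $\mu^*+u$. Put $\kappa=2\cdot10^5\log(4K)$.

**Claim 3.3.** *Suppose $\mathcal R_{\nu^b,\pi}(T)\le Tu/8$ for all $b\in I_u$. Then some random set $D$ dominates $I_u$ with probability at least $3/4$ and satisfies $\mathbb P[a\in D]\le\kappa\,\mathbb E_\nu[N_a]/n(u)$ for every $a$.*

*Proof.* Let $m=10^{-5}n(u)$. Passing from $\nu$ to $\nu^b$ moves one mean by at most $2u$, and

$$24u\min\{\sqrt{2m},2\varepsilon m\}<1/4.$$

The hypothesis gives $\mathbb P_{\nu^b}[N_b>T/2]\ge3/4$. If $T<2m$, Lemma 2.3 gives $\mathbb P_\nu[N_b>T/2]>1/2$ for two different arms, which is impossible. So $m\le T/2$, and Lemma 2.3 gives $\mathbb P_\nu[M_b>m]\ge1/2$. Hence

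$$\sum_{a:\,b\in\Gamma(a)}\mathbb E_\nu[N_a]\ge m/2\qquad(b\in I_u).$$

Include each $a$ in $D$ independently with probability $\min\{1,\kappa\mathbb E_\nu[N_a]/n(u)\}$. Each $b\in I_u$ is then missed with probability at most $1/(4K)$. □

*Proof of the lower bound in Theorem 3.1.* Let $R>0$ be the worst-case regret and put $u=8R/T$. If $u>1/4$, we are done.

Otherwise, take any set $S$ with $|S|\ge2$. Give its arms mean $1/2$ and all other arms mean $0$. Claim 3.3 gives

$$\mathbb E|D\cap S|\le\kappa T/n(u),\qquad\mathbb E|D\setminus S|\le2\kappa R/n(u).$$

By Markov's inequality, some outcome dominates $S$ and exceeds neither bound by more than a factor $3$. Singletons impose no further requirement, since they dominate themselves. Thus

$$s(d)\le3\kappa T/n(u)\qquad\text{for }d=\lfloor6\kappa R/n(u)\rfloor.$$

Using $1/n(u)\le\min\{u^2,\varepsilon u\}$, we obtain

$$s(d)T\le192\kappa R^2,\quad s(d)/\varepsilon\le24\kappa R,\quad dT^2\le384\kappa R^3,\quad dT/\varepsilon\le48\kappa R^2.$$

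Hence $\Phi=O(\kappa R)$. □

*Proof of Theorem 3.2(ii).* All gaps are at most $1/4$. So each scale above $1/4$ contributes to $B(\nu)$ at most four times as much as scale $1/4$. We can therefore choose $u\le1/4$ with $|I_u|\ge2$ and $\min\{Tu,Z\}\ge B(\nu)/8$, where $Z=n(u)W_\nu(u)$.

For $\nu^b$, only scales $u'\ge u$ enter the benchmark. At these scales the near-optimal set does not grow, and each cost $\Delta_a+u'$ at most doubles. Hence $B(\nu^b)\le2B(\nu)$.

Let $T'=\lfloor\min\{T,Z/(2\kappa u)\}\rfloor$. If $T'=0$, the first round already costs $u/2\ge Z/(4\kappa)$ on some $\nu^b$. If $T'\ge1$ and some $\nu^b$ has regret above $T'u/8$, that regret is $\Omega(B(\nu)/\kappa)$. Otherwise, Claim 3.3 applied to the first $T'$ rounds gives

$$\tfrac34Z\le n(u)\,\mathbb E\sum_{a\in D}(\Delta_a+u)\le\kappa\big(\mathcal R_{\nu,\pi}(T)+T'u\big)\le\kappa\mathcal R_{\nu,\pi}(T)+\tfrac12Z.$$

In this case $\nu'=\nu$ works. □

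### 3.2 Private Tests and Small Covers

Ordinary elimination publishes a verdict on every observed arm, which is expensive at the user level. We instead use the sparse vector technique, which charges only for yes answers. We then find covers with few yes answers, using random sampling in the style of [Cla95] and the counting argument of [BEHW87]. Random sampling of active arms also appears in the non-private algorithm of [CHK16].

Let $L=\lceil\log_2K\rceil+1$. An index $p$ records the constraint:

- $p=1$ for user-level pure DP;
- $p=2$ for user-level zCDP;
- $p=\infty$ for entry-level pure DP.

**Testers.** A *tester* at scale $u$ on a set $D$ has accuracy $\eta=u/(12L)$. It assigns each $b\in\Gamma(D)$ to one *observer* $a\in D$ that reveals $b$. This observer answers the queries "is $\mu_b\ge\tau$?".

An observer uses successive batches with capacities $y=1,2,4,\dots$, each opened when first needed. A batch consists of

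$$\lceil C_1y^{1/p}n(\eta)\log(KT)\rceil$$

fresh pulls of the observer, for a large constant $C_1$. Queries test the sign of $\sum_{t\in\text{batch}}(x_{t,b}-\tau)$ as follows.

- For $p\in\{1,2\}$, use AboveThreshold with parameter $\varepsilon y^{-1/p}$. Restart it after each yes, and close the batch after $y$ yes answers.
- For $p=\infty$, add independent $\mathrm{Lap}(1/\varepsilon)$ noise once to each arm's sum. Answer from the noisy sums and never close the batch.

Our policies access rewards only through testers, ask $(KT)^{O(1)}$ queries, and stop at round $T$. If wrong answers leave a step undefined, they play a fixed arm from then on.

**Lemma 3.4.** *Such a policy satisfies the constraint indexed by $p$. Within one tester, an observer that gives $Y_a$ yes answers is pulled $\tilde O(n(u)(1+Y_a)^{1/p})$ times. With probability at least $1-1/(2T)$, every yes satisfies $\mu_b\ge\tau-\eta$ and every no satisfies $\mu_b\le\tau+\eta$.*

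*Proof.* Take neighbors that differ in column $t$. This column enters at most one batch, whose position and parameters are fixed before the column is read. Condition on the run up to the opening of that batch, and on all later coins except the batch's own. The rest of the policy is then a fixed analyst querying this batch adaptively.

By Lemmas 1.3 and 1.4, the answers are $(\varepsilon,0)$-DP for $p=1$ and $\varepsilon^2/2$-zCDP for $p=2$. For $p=\infty$, one entry changes one sum by at most one, so the Laplace mechanism applies. Averaging over the conditioning preserves these guarantees.

A batch of capacity $y$ opens only after $y-1$ yes answers. Summing the batch lengths gives the pull bound.

For large $C_1$, Hoeffding's inequality puts all batch means within $\eta/2$ of the true means. Laplace tails bound each noise variable by $\eta/4$ times its batch length. A union bound over batches, arms and queries gives the last statement. □

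**References and gap queries.** Assume the answers are correct in the sense of Lemma 3.4. If $D$ reveals an optimal arm, scan $\tau=1,1-\eta,\dots,-2\eta$, querying all of $\Gamma(D)$ at each value. Stop at the first yes. Call its threshold $\hat\tau$ the *reference* and its arm the *leader*. Then

$$\hat\tau-\eta\le\mu^*\le\hat\tau+2\eta,$$

and the leader has gap at most $3\eta\le u$.

Put $\gamma_i=u-6i\eta$, so $\gamma_0=u$ and $\gamma_L=u/2$. Given a reference at scale $u$, a *level-$i$ query* uses the threshold $\hat\tau-\gamma_i-3\eta$, for $1\le i\le L$. Arms outside $\Gamma(D)$ automatically receive no. If $D$ dominates $V\cap I_u$, then for every $b\in V$,

$$\text{yes}\ \Rightarrow\ \Delta_b\le\gamma_{i-1},\qquad\text{no}\ \Rightarrow\ \Delta_b>\gamma_i.\tag{3}$$

> **Algorithm 2** Refine
>
> **Input:** a set $V$, a tester satisfying (3) on $V$, and a subroutine $\mathrm{Dom}(S)$ that returns a set dominating $S$.
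>
> Start with $D'=\emptyset$. For $i=1,\dots,L$:
> 1. Put $V\setminus\Gamma(D')$ in a fresh uniformly random order.
> 2. For $\ell=1,2,4,\dots$, continue level-$i$ queries along this order until the set $S$ of yes arms has size $m_\ell=\lceil C_2\ell\log(KT)\rceil$ or the list ends. Then call $\mathrm{Dom}(S)$.
> 3. At the first $\ell$ for which the returned set has size at most $\ell$, accept that set and add it to $D'$.
>
> Return $D'$.

**Lemma 3.5.** *Refine calls $\mathrm{Dom}$ at most $O(L^2)$ times. As long as all returned sets have size at most $\ell^*$, its own queries produce $\tilde O(1+\ell^*)$ yes answers. Given any constant $A$, the following holds for large $C_2$ outside an event of probability $(KT)^{-A}$: if the answers are correct, every argument $S$ lies in $V\cap I_u$, and the output dominates $V\cap I_{u/2}$.*

*Proof.* The counts follow from doubling, and $S\subseteq V\cap I_u$ follows from (3).

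Let $V_i$ be the part of $V\cap I_{\gamma_i}$ left undominated after iteration $i$. Suppose iteration $i$ accepts a set $D''$ at value $\ell$. Only members of $V_{i-1}$ can receive yes. So the first $m_\ell$ members of $V_{i-1}$ in the random order, or all of them if there are fewer, have been queried. Those with gap at most $\gamma_i$ received yes and are dominated by $D''$. Therefore

$$V_i=(V_{i-1}\cap I_{\gamma_i})\setminus\Gamma(D'')$$

avoids these first members.

Before the order is drawn, there are at most $(K+1)^\ell$ sets of this form with $|D''|\le\ell$. Any one of them larger than $|V_{i-1}|/2$ avoids the first members with probability at most $2^{-m_\ell}$. A union bound over $i$, $\ell$ and $D''$ gives $|V_i|\le|V_{i-1}|/2$ for all $i$. Hence $V_L=\emptyset$. □

From now on we assume that all answers are correct and that Lemma 3.5 never fails. The complementary event has probability at most $1/T$, so it adds at most one to the regret. This is harmless because $\Phi\ge1$ and $B(\nu)\ge1$. Write $u_j=2^{-j}$.

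### 3.3 The Minimax Policy

*Proof of the upper bound in Theorem 3.1.* It suffices to treat $p=1$ and $\Phi<T$. Let $d$ attain $\Phi$ and put $s=s(d)$, so $s+d\ge1$. Let $\mathrm{Dom}(S)$ return at most $s$ members of $S$ and at most $d$ extra arms.

We maintain sets $E_j\subseteq I_{2u_j}$ and $F_j$ whose union dominates $I_{u_j}$. Initially they are the two parts of $\mathrm{Dom}([K])$. Phase $j$ has three steps.

1. Build a tester at scale $u_j$ on $E_j\cup F_j$, and find its reference and leader.
2. If $u_j\le\Phi/T$, play the leader until the end.
3. Otherwise, run Refine on $V=[K]\setminus\Gamma(F_j)$. The member parts of the accepted sets form $E_{j+1}$. Their extra arms are added to $F_j$ to form $F_{j+1}$.

Lemma 3.5 maintains the invariant. Since $\Phi\ge\sqrt T$, there are $O(\log T)$ phases. So $|E_j|=\tilde O(s)$ and $|F_j|=\tilde O(d)$.

Refine never consults an observer in $F_j$, because these observers reveal no arm of $V$. Each of them therefore gives at most one yes in the phase, during the reference scan. The other $\tilde O(s+d)$ yes answers come from observers with gap at most $2u_j$. The exploration regret of phase $j$ is thus

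$$\tilde O\big(n(u_j)(d+su_j)\big)\overset{(a)}=\tilde O\left(\frac{dT^2}{\Phi^2}+\frac{dT}{\varepsilon\Phi}+\frac{sT}\Phi+\frac s\varepsilon\right)\overset{(b)}=\tilde O(\Phi),$$

where (a) uses $u_j\ge\Phi/(2T)$ and (b) uses the definition of $\Phi$. Playing the final leader costs at most $\Phi$. □

### 3.4 The Instance-Wise Policy

To compete with $B(\nu)$, we must also use observers with intermediate gaps. Theorem 2.1 shows that an expensive observer should not give many yes answers. We therefore replace it by a *team* of $\tilde O(\lambda)$ near-optimal arms from its own neighborhood.

*Proof of Theorem 3.2(i).* Put $r=\lambda^{1/(p+1)}$ and $q=\lambda/r$, so that $q^{1/p}=r$. We prove the bound $\tilde O(rB)$, where $B=B(\nu)$. If $n(1)W_\nu(1)\ge T$, then $B\ge T$ and the bound is trivial. So assume $n(1)W_\nu(1)<T$.

Phase $j$ starts with a set $D_j$ dominating $I_{u_j}$. Its members have known *prices* $g_a\ge\max\{\Delta_a,u_j\}$, with total $P_j$. Initially, $D_0$ is a minimum dominating set of $G$ and all prices are one.

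> **Algorithm 3** Phase $j$, for $0\le j\le\lceil\log_2T\rceil$
>
> 1. Replace each $a\in D_j$ with $g_a>qu_j$ by its team. Build a tester $\mathcal T_j$ at scale $u_j$ on the resulting set, and keep it for later phases.
> 2. Find its reference $\hat\tau_j$ and its leader.
> 3. Ask level-$L$ queries about all arms, stopping at the second yes. If only one arm receives yes, play it until the end.
> 4. Run Refine on $V=[K]$ with the greedy subroutine below, obtaining $D_{j+1}$. If the total price within one call ever exceeds $Tu_j/n(u_j)$, stop and play the leader until the end.

By (3), an arm selected in step 3 is optimal. If step 4 is reached, then $|I_{u_j}|\ge2$.

**Teams.** Fix $a$ and put $V=\Gamma(a)$. By Lemma 1.5, every $S\subseteq V$ is dominated by $\tilde O(\lambda)$ of its own members. Use this rule as $\mathrm{Dom}$, and start from $E_0=\mathrm{Dom}(V)$. For $i=0,\dots,j-1$, build a fresh tester at scale $u_i$ on $E_i$. Apply Refine on $V$ with the stored reference $\hat\tau_i$ to obtain $E_{i+1}$. The team is $E_j$.

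By Lemma 3.5 and induction, $E_i$ dominates $V\cap I_{u_i}$, has size $\tilde O(\lambda)$, and has gaps at most $2u_i$. Since $u\,n(u)$ decreases in $u$, Lemma 3.4 bounds the regret of building the team by $\tilde O(\lambda u_jn(u_j))$. For a replaced arm we have $\lambda u_j\le rg_a$.

Now consider the observers of $\mathcal T_j$. A team member satisfies $\Delta_a(1+Y_a)^{1/p}\le2u_j(1+Y_a)$. An observer that was not replaced satisfies

$$\Delta_a(1+Y_a)^{1/p}\overset{(a)}\le r\,g_a^{1-1/p}\big(u_j(1+Y_a)\big)^{1/p}\overset{(b)}\le r\big(g_a+u_j(1+Y_a)\big),$$

where (a) uses $\Delta_a\le g_a\le qu_j$ and (b) is the weighted AM–GM inequality. Let $Y^{(j)}$ count the yes answers of $\mathcal T_j$ over the whole run. By Lemma 3.4, this tester and its teams incur total regret

$$\tilde O\Big(r\,n(u_j)\big(P_j+u_jY^{(j)}\big)\Big).\tag{4}$$

**The greedy subroutine.** Given $S\subseteq I_{u_j}$, let $S'$ be its undominated part. While $S'\ne\emptyset$, list the pairs $(a,i)$ with $0\le i\le j$ and $\Gamma(a)\cap S'\ne\emptyset$, in decreasing order of $|\Gamma(a)\cap S'|/u_i$. Take the first pair for which either $i=0$ or $\mathcal T_i$ answers yes to the level-$L$ query about $a$. Add $a$ at price $u_i$.

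By (3), this price is at least $\max\{\Delta_a,u_j\}$. Moreover, every arm $a$ has a pair of price at most $4(\Delta_a+u_j)$ that cannot be rejected. Take the smallest available $u_i\ge2\Delta_a$, or $i=0$ if there is none.

Comparing with a cover attaining $W_\nu(u_j)$, each step pays at most $4W_\nu(u_j)/|S'|$ per newly dominated arm. So the running price of a call never exceeds $4(1+\log K)W_\nu(u_j)$. Every completed call therefore has price at most

$$Q_j=\min\{Tu_j/n(u_j),\ 4(1+\log K)W_\nu(u_j)\}.$$

Since $|I_{u_j}|\ge2$, we have $n(u_j)Q_j=\tilde O(B)$.

**Summing the regret.** We have $P_0\le W_\nu(1)$, $P_{j+1}\le LQ_j$ and $n(u_{j+1})\le4n(u_j)$. Hence every phase reached satisfies

$$u_jn(u_j)\le n(u_j)P_j=\tilde O(B).\tag{5}$$

To bound the second term of (4), charge $u_in(u_i)$ for each yes of $\mathcal T_i$. The charges made during phase $j$ have three sources.

- The $O(L^2)$ greedy calls are each charged at most $n(u_j)Q_j$, apart from one possible final yes that crosses the price limit.
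- Refine's own queries give $\tilde O(1+Q_j/u_j)$ yes answers, because each returned set has size at most $Q_j/u_j$. Each is charged $u_jn(u_j)$.
- Steps 2 and 3 and the possible final yes contribute at most four answers. Each is charged at most $u_jn(u_j)$.

By (5), the charges total $\tilde O(B)$ per phase. Summing (4) over the phases gives $\tilde O(rB)$.

If step 4 commits to the leader, then $Q_j=Tu_j/n(u_j)$. The remaining regret is then at most $Tu_j=\tilde O(B)$. Commitment occurs by the last phase, since there the price limit is below $u_j$. This proves the rows for $p=\infty,2,1$.

**$(\varepsilon,\delta)$-DP Case.** Run the $p=2$ policy with parameter $\varepsilon/(3\sqrt{\log(1/\delta)})$. Its analysis did not use a lower bound on the privacy parameter. By Lemma 1.3 it is user-level $(\varepsilon,\delta)$-DP, and the benchmark grows by a factor at most $3\sqrt{\log(1/\delta)}$. □
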